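# Linear Q-learning and SARSA(0) under Rare Probing: an Approximation Guarantee for Arbitrary Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

With linear features and $\epsilon$-greedy exploration, Q-learning and SARSA(0) follow a Differential Inclusion (DI) whose attractors can be very poor, even when the features represent the target $Q_*$ exactly. We show that exploration alone can remove this defect, with no change to the update. On rare blocks of time, the agent draws a random direction $u$ and favors the action maximizing $|\phi^T(s,a)u|$. On every finite communicating Markov decision process, and for arbitrary linearly independent features, the asymptotic root mean square error is then at most a constant times the distance from $Q_*$ to the feature span. The constant does not depend on the rewards. If this distance is zero, the estimates converge to $Q_*$ almost surely. The result holds along a single trajectory, with Robbins–Monro stepsizes and without Bellman completeness. We also prove that exploration has to persist over such blocks: every memoryless rule with a point of continuity is trapped on some problem whose $Q_*$ is exactly representable.

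## 1 Introduction

On-policy temporal-difference prediction with linear features has a basic guarantee: its limiting error is within a constant factor of the best that the features allow (Tsitsiklis and Van Roy, 1997). Control has no such guarantee. Q-learning and SARSA(0) may diverge, chatter, or settle on the worst policy (Baird, 1995; Gordon, 2000; Young and Sutton, 2020). Sutton (1999, Problem 1) asked how the long-run behavior of such methods can be described, and what can be promised about its quality.

Gopalan and Thoppe (2022) addressed the first question. Under idealized sampling, they showed that the iterates approach invariant sets of a DI obtained by gluing together one affine vector field per greedy policy. They left open the quality of the limits, and whether the scheme can be redesigned to avoid the bad ones. The natural goal for such a redesign is
$$
\limsup_{n\to\infty}\big(\mathbb E\|\Phi\theta_n-Q_*\|_\infty^2\big)^{1/2}\le C\min_\theta\|\Phi\theta-Q_*\|_\infty, \tag{1}
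$$
where $\Phi$ is the feature matrix and $\theta_n$ is the iterate. Under $\epsilon$-greedy exploration, (1) can fail for every $C$, since bad attractors exist even when its right side is zero.

Our main result is that the usual one-step update satisfies (1) once $\epsilon$-greedy play is interrupted by rare *probes*. The probes are drawn independently of the data, need $O(d)$ extra memory, and follow one schedule for all problems. The probability that a given step belongs to a probe tends to zero. Our second result shows that no tuning of $\epsilon$, no Boltzmann policy, and no rapidly resampled parameter noise can replace them.

The argument rests on two observations about the error $x$ between the iterate and the best parameter. First, favoring the action with the largest $|\phi^T(s,a)x|$ shrinks $x$, as long as $x$ is large compared with the approximation error. The agent does not know $x$, but a probe occasionally guesses its direction. Second, greedy play also shrinks $x$, except when $\|x\|$ is comparable to an action gap. These exceptional scales have bounded total length on a logarithmic axis, whatever the rewards. Lucky probes carry the error down through them, while unlucky probes can push it up. We show that the balance leaves the error within a bounded factor of the best possible.

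**Related Work:** For the unmodified update, Meyn (2024) and Liu et al. (2025) prove boundedness under softened greedy policies, and Zhang et al. (2023) bound the region reached by projected SARSA. These bounds are not in terms of the right side of (1). Examples with a representable $Q_*$ and a wrong fixed point appear in later versions of Gopalan and Thoppe (2022) and in Mehta and Meyn (2026). Our lower bound extends this phenomenon from particular exploration rules to a general class.

Melo et al. (2008) and Chen et al. (2022) obtain convergence by assuming a favorable fixed behavior policy. The latter require $\gamma^2\mathbb E\max_a(\phi^T(s,a)u)^2<\mathbb E(\phi^T(s,a)u)^2$ for all $u\ne0$. A probe can be viewed as enforcing this inequality for a single $u$.

Other guarantees come from changing the estimator. Chen et al. (2023) use a target network and truncation, with an error that depends on how well all Bellman backups can be approximated. Carvalho et al. (2023) use multi-step lookahead. Xie and Jiang (2021) need only approximate realizability and exploratory data, but run a tournament over candidate functions. We know of no earlier bound of the form (1) for the one-step update with arbitrary features.

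Several ingredients have precedents. Persistent exploration is used by Plappert et al. (2018) and Dabney et al. (2021) to reach new states. Kolter (2011) and Kumar et al. (2020) reweight samples to control bootstrapping error. Our energy inequality builds on the potential argument of Schapire and Warmuth (1996). Comparing the costs of entering and leaving a set through rare events is the idea behind annealing and stochastic stability (Hajek, 1988; Ellison, 2000).

## 2 Setup and Main Result

This section describes the update and the probing rule, and then states our results.

Let $(\mathcal S,\mathcal A,\gamma,P,r)$ be a Markov Decision Process (MDP) with finite state and action spaces and $\gamma\in[0,1)$. Let $\Phi\in\mathbb R^{|\mathcal S||\mathcal A|\times d}$ have rows $\phi^T(s,a)$. Unmarked norms are Euclidean.

**B1.** $\Phi$ has full column rank, and $\|\phi(s,a)\|\le1$ for all $s,a$.

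**B2.** The state chain under uniformly random actions is irreducible.

For $g\in\mathcal A$, let $\pi_g^\epsilon$ be the distribution that picks $g$ with probability $1-\epsilon$ and a uniform action otherwise. Let $g_\theta(s)=\arg\max_a\phi^T(s,a)\theta$. Ties are always broken by a fixed order on $\mathcal A$.

Fix $\epsilon\in(0,1]$, $\epsilon'\in[0,1]$, and initial values $s_0,\theta_0$. At time $n$, the agent selects a *guide action* $g_n$ and samples
$$
a_n\sim\pi^\epsilon_{g_n},\qquad s_{n+1}\sim P(\cdot|s_n,a_n),\qquad a_n'\sim\pi^{\epsilon'}_{g_{\theta_n}(s_{n+1})}.
$$
It then updates
$$
\begin{aligned}
\theta_{n+1}&=\theta_n+\alpha_n\delta_n\phi(s_n,a_n),\\
\delta_n&=r(s_n,a_n,s_{n+1})+\gamma\phi^T(s_{n+1},a_n')\theta_n-\phi^T(s_n,a_n)\theta_n.
\end{aligned}\tag{2}
$$
With $g_n=g_{\theta_n}(s_n)$, this is the template of Gopalan and Thoppe (2022), run along one trajectory. It is Q-learning for $\epsilon'=0$ and SARSA(0) for $\epsilon'=\epsilon$. As in that template, $a_n'$ is used only in the update.

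The target $Q_*$ is the fixed point of the sup-norm $\gamma$-contraction
$$
(TQ)(s,a)=\sum_{s'}P(s'|s,a)\Big[r(s,a,s')+\gamma(1-\epsilon')\max_{a'}Q(s',a')+\frac{\gamma\epsilon'}{|\mathcal A|}\sum_{a'}Q(s',a')\Big].
$$
It is the optimal Q-function when $\epsilon'=0$, and the optimal Q-function among $\epsilon'$-soft policies in general. The approximation error is
$$
\eta:=\min_\theta\|\Phi\theta-Q_*\|_\infty .
$$

**B3.** $(\alpha_n)$ is positive and nonincreasing, with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.

**B4.** $\omega:=1-\gamma\sqrt\chi>0$, where $\chi:=\sum_a\pi^{\epsilon'}_g(a)^2/\pi^\epsilon_g(a)$.

The number $\chi$ does not depend on $g$. For SARSA(0), $\chi=1$ and B4 always holds. For Q-learning, B4 holds whenever $\epsilon\le1-\gamma^2$.

We now define probing. Given sequences $(\beta_k)$ and $(\rho_k)$ in $(0,1)$, let $n_0=0$, and let $n_{k+1}$ be the first $n>n_k$ with $\sum_{j=n_k}^{n-1}\alpha_j\ge\beta_k$. Block $k$ consists of the times $n_k\le n<n_{k+1}$. At its start, independently of the past, declare it a probe with probability $\rho_k$ and draw an independent uniform unit vector $u_k\in\mathbb R^d$. During block $k$, set
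$$
g_n=\begin{cases}\arg\max_a|\phi^T(s_n,a)u_k|&\text{if the block is a probe},\\ g_{\theta_n}(s_n)&\text{otherwise.}\end{cases}\tag{3}
$$

**B5.** $(\beta_k)$ and $(\rho_k)$ are nonincreasing and tend to zero. For large $k$, $\beta_{\lfloor k/2\rfloor}\le2\beta_k$ and $\rho_{\lfloor k/2\rfloor}\le2\rho_k$. Finally,
$$
\tau_k:=\frac{\log(1/\rho_k)}{\beta_k\log k}\to0 .
$$

The choice $\beta_k=\rho_k=1/\sqrt{\log(k+3)}$ satisfies B5.

**Theorem 2.1 (Main Theorem: approximation guarantee).** *Suppose B1–B5 hold. There is a finite $C$, depending only on $(\Phi,P,\gamma,\epsilon,\epsilon')$, such that the iterates of (2)–(3) satisfy the following for all $r$, $s_0$ and $\theta_0$.*

*(a) $\limsup_n\mathbb E\|\Phi\theta_n-Q_*\|_\infty^2\le C^2\eta^2$. If $\eta>0$, then also $\mathbb P(\|\Phi\theta_n-Q_*\|_\infty>C\eta)\to0$.*

*(b) If $\eta=0$, then $\Phi\theta_n\to Q_*$ almost surely. If, in addition, $\alpha_n=\alpha_0(n+1)^{-\kappa}$ with $\frac12<\kappa<1$, then almost surely $\|\Phi\theta_n-Q_*\|_\infty\le n^{-\kappa/2+o(1)}$.*

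*Proof Outline.* We construct an energy $U_n$ comparable to the squared distance from $\theta_n$ to the best parameter. Above a floor of order $\eta^2+o(1)$, and outside an event of negligible probability, a block with $\beta_k\approx\beta$ acts as follows.

- Every block multiplies the energy by at most $1+C_1\beta$.
- A well-aimed probe multiplies it by at most $1-c_1\beta$.
- A greedy block does the same, unless the energy lies in a set $\mathcal B$ of bounded logarithmic length.

For $p$ a small multiple of $\log(1/\rho_k)/\beta$, it follows that $U_n^p$ contracts in mean outside $\mathcal B$. A concave change of scale extends the contraction across $\mathcal B$, at the cost of a factor $e^{O(p)}$. After taking $p$-th roots, this cost is a constant. Appendix A contains the full proof.

The constant becomes explicit when $\eta$ is small relative to the action gaps. Let $\Delta_*$ be the least positive value of $\max_{a'}Q_*(s,a')-Q_*(s,a)$, or $\infty$ if there is none. Put $m=|\mathcal S|$ and
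$$
\lambda:=\frac1m\min\ \mathbb E\sum_{t=0}^{m-1}(\phi^T(s_t,a_t)x)^2,\tag{4}
$$
where the minimum is over initial states, unit vectors $x$, and rules for choosing the guide actions. Lemma A.2 shows that $\lambda>0$.

**Corollary 2.2 (Optimal policy).** *If B1–B5 hold and $2C\eta<\Delta_*$, then, with probability tending to one, $g_{\theta_n}(s)$ maximizes $Q_*(s,\cdot)$ at every $s$. Moreover, (1) holds with the constant $15m/(\omega\lambda)$.*

For the converse, consider the following *refreshed rules*. Time is divided into arbitrary deterministic blocks. In block $k$, the action is drawn from $\pi_k(\cdot|s_n,\theta_n)$, where the $\pi_k$ are i.i.d., jointly measurable random maps. Call their law *regular* if there is a point $\theta^\circ$ at which, almost surely, $\pi_0(\cdot|s,\cdot)$ is continuous for every $s$. The law may depend on all of $\Phi$. This class includes $\epsilon$-greedy, Boltzmann and tamed Gibbs policies, fixed behavior policies, and Gaussian parameter noise.

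**Theorem 2.3 (Persistence is necessary).** *Let $\gamma\in(0,1)$ and $\epsilon'\in[0,1)$. There exist $\mathcal S$, $\mathcal A$ and $\Phi$ satisfying B1 with the following property. For every regular law and every $q>0$, there are an MDP satisfying B2 with $\eta=0$, a nonempty open set of initial parameters, and a number $b_0>0$ such that, whenever $(\alpha_n)$ is positive and nonincreasing and*
$$
\sum_{n\in\text{block }k}\alpha_n\le\frac{b_0}{\log(k+2)}\quad\text{for all }k,\tag{5}
$$
*the iterates of (2) started in this set are trapped with probability at least $1-q$. That is, for every $n$, the policy $g_{\theta_n}$ is suboptimal and $\|\Phi\theta_n-Q_*\|_\infty\ge1$.*

**Remark 2.4.** A memoryless rule has blocks of one step. Since B3 implies $\alpha_n=O(n^{-1/2})$, a small multiple of any such sequence satisfies (5). Also, B5 allows $\beta_k=\rho_k=(\log(k+3))^{-c}$ for every $c\in(0,1)$. The two theorems therefore locate the required block length, measured in accumulated stepsize, at $(\log k)^{-1+o(1)}$.

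**Remark 2.5.** There is an almost sure version of part (a). Suppose the last condition in B5 is replaced by $\tau_k\to\tau\in(0,\tau_0)$, where $\tau_0>0$ depends only on $(\Phi,P,\gamma,\epsilon,\epsilon')$. Then Theorem 2.1 remains true, and $\limsup_n\|\Phi\theta_n-Q_*\|_\infty\le C_\tau\eta$ almost surely, with $C_\tau$ independent of $r$. This is also proved in Appendix A.

**Remark 2.6.** For Q-learning, the greedy policy loses at most $2\|\Phi\theta_n-Q_*\|_\infty/(1-\gamma)$ in value (Singh and Yee, 1994). Its expected loss is thus asymptotically at most $2C\eta/(1-\gamma)$.

## 3 Illustration via Examples

### 3.1 Case study: Leaving a self-consistent greedy region

Take one state, two actions and one feature, with $\gamma=3/4$, $\epsilon=0.1$ and $\epsilon'=0$. Let $\Phi=(1,\,3/8)^T$ and $r=(1/4,\,-3/8)^T$. Then $Q_*=\Phi\cdot1$, so $\eta=0$. Under $\epsilon$-greedy play, the mean update is
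$$
f(\theta)=\frac1{1024}\begin{cases}236(1-\theta),&\theta>0,\\-124-71\theta,&\theta<0.\end{cases}
$$
Each greedy region contains the equilibrium of its own vector field. The DI therefore has attractors at $1$ and $-124/71$, and the second gives the worst policy.

A probe favors the first action, whose feature has the larger magnitude. For $\theta<0$, it changes the mean update to $(236-701\theta)/1024$, which is positive. A long enough run of probes thus carries the iterate out of the bad region, and Theorem 2.1 gives $\theta_n\to1$ almost surely.

In one dimension every probe is well aimed. In higher dimensions, a probe can be a destabilizing off-policy behavior, which is why we make probes rare.

### 3.2 Case study: A trap for every memoryless rule

Let $c=\gamma(1-\epsilon')/2$, choose $d\ge1+16/c^2$, and let $\mathcal A=\{1,\dots,d\}$. The states are $\mathsf s_1,\dots,\mathsf s_d,\mathsf o_1,\dots,\mathsf o_d$ and a hub $\mathsf h$. With $\mathbf e_j$ denoting the standard basis vectors, set
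$$
\phi(\mathsf s_j,a)=c\,\mathbf e_j,\qquad\phi(\mathsf o_j,a)=0,\qquad\phi(\mathsf h,a)=\mathbf e_a.
$$
Near a point of continuity, the exploration rule must give small probability to some action $i$ at the hub. We make that action highly rewarding. Whatever the actions, the state follows the cycle
$$
\mathsf s_1\to\mathsf o_1\to\cdots\to\mathsf s_i\to\mathsf h\to\mathsf o_i\to\cdots\to\mathsf s_d\to\mathsf o_d\to\mathsf s_1,
$$
in which the hub occurs only after $\mathsf s_i$.

For $Q_*$ to be representable, the reward at $\mathsf s_i$ must be very negative. Each visit to $\mathsf s_i$ then lowers the coordinate that also measures the value of action $i$. The rare plays of $i$ do not compensate for this. Appendix B turns the construction into a proof of Theorem 2.3.

## 4 Conclusion and Future Directions

The one-step updates of Q-learning and SARSA(0) can attain the approximation error of their features, up to a constant factor, on every finite communicating MDP. A regular memoryless exploration rule cannot ensure this, whereas rare, persistent and data-independent exploration does.

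The guarantee is asymptotic. Our general constant $C$ is at least exponential in $|\mathcal S||\mathcal A|$, and the proof permits a very long wait for a useful run of probes. We make no claim of sample efficiency. It remains open whether aiming the probes using data can give polynomial bounds with $O(d)$ memory, and whether a similar result holds for nonlinear approximators.

## References

Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.

Carvalho, D. S., Santos, P. A., and Melo, F. S. (2023). Multi-Bellman operator for convergence of Q-learning with linear function approximation. arXiv:2309.16819.

Chen, Z., Clarke, J.-P., and Maguluri, S. T. (2023). Target network and truncation overcome the deadly triad in Q-learning. *SIAM Journal on Mathematics of Data Science*, 5(4).

Chen, Z., Zhang, S., Doan, T. T., Clarke, J.-P., and Maguluri, S. T. (2022). Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning. *Automatica*, 146.

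Dabney, W., Ostrovski, G., and Barreto, A. (2021). Temporally-extended $\epsilon$-greedy exploration. *ICLR*.

Ellison, G. (2000). Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Review of Economic Studies*, 67(1).

Gopalan, A. and Thoppe, G. (2022). Approximate Q-learning and SARSA(0) under the $\epsilon$-greedy policy: a differential inclusion analysis. arXiv:2205.13617. Later retitled *Does DQN Learn?*

Gordon, G. J. (2000). Reinforcement learning with function approximation converges to a region. *NIPS*.

Hajek, B. (1988). Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13(2).

Kolter, J. Z. (2011). The fixed points of off-policy TD. *NIPS*.

Kumar, A., Gupta, A., and Levine, S. (2020). DisCor: Corrective feedback in reinforcement learning via distribution correction. *NeurIPS*.

Liu, X., Xie, Z., and Zhang, S. (2025). Linear Q-learning does not diverge in $L^2$: Convergence rates to a bounded set. *ICML*.

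Mehta, P. and Meyn, S. (2026). Optimistic training and convergence of Q-learning. arXiv:2602.06146.

Melo, F. S., Meyn, S. P., and Ribeiro, M. I. (2008). An analysis of reinforcement learning with function approximation. *ICML*.

Meyn, S. (2024). The projected Bellman equation in reinforcement learning. *IEEE Transactions on Automatic Control*, 69(12).

Plappert, M. et al. (2018). Parameter space noise for exploration. *ICLR*.

Schapire, R. E. and Warmuth, M. K. (1996). On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 22.

Singh, S. P. and Yee, R. C. (1994). An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16.

Sutton, R. S. (1999). Open theoretical questions in reinforcement learning. *EuroCOLT*.

Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5).

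Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.

Young, K. and Sutton, R. S. (2020). Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15266.

Zhang, S., Tachet des Combes, R., and Laroche, R. (2023). On the convergence of SARSA with linear function approximation. *ICML*.

## A Proof of Main Result

We prove five lemmas and then deduce Theorem 2.1. We use the maximal Azuma–Hoeffding inequality: a real martingale started at zero, with increments bounded in absolute value by constants $b_j$, satisfies $\mathbb P(\max_n|M_n|\ge t)\le2\exp(-t^2/(2\sum_jb_j^2))$.

Let $\mathcal F_n$ be the history up to $(s_n,\theta_n)$, including the probe decision and direction of the current block. Let $\mathcal G_k$ be the history up to $(s_{n_k},\theta_{n_k})$, before these are drawn for block $k$.

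Fix $z$ with $\|\Phi z-Q_*\|_\infty=\eta$, and put $x_n=\theta_n-z$. Define
$$
V_\theta(s)=\sum_a\pi^{\epsilon'}_{g_\theta(s)}(a)\phi^T(s,a)\theta,\qquad v(s,x)=V_{z+x}(s)-V_z(s).
$$
Since $V_\theta$ is a convex combination of a maximum and an average, $v(s,\cdot)$ is 1-Lipschitz. Let
$$
e_n=\phi^T(s_n,a_n)x_n,\qquad D_n=\gamma v(s_{n+1},x_n)-e_n,\qquad\xi_{n+1}=\delta_n-D_n .
$$
Then $\bar\xi_n:=\mathbb E[\xi_{n+1}|\mathcal F_n,a_n]=(T\Phi z-\Phi z)(s_n,a_n)$. Hence, for some $\sigma\ge1$ depending on $r$ and $z$,
$$
|D_n|\le2\|x_n\|,\qquad|\bar\xi_n|\le2\eta,\qquad|\xi_{n+1}|\le\sigma(1+\|x_n\|).\tag{6}
$$
Each $\theta_n$ is a bounded random variable, so all expectations below are finite.

Define the gaps $\Delta(s,a)=\max_{a'}\phi^T(s,a')z-\phi^T(s,a)z$, and the *defect* of a guide action $g$ by
$$
w(s,g,x)=\Big(\big|\max_a\phi^T(s,a)(z+x)-\max_a\phi^T(s,a)z\big|-|\phi^T(s,g)x|\Big)^+ .
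$$
Write $w_n=w(s_n,g_n,x_n)$.

**Lemma A.1.** *(a) Always $w(s,g,x)\le\|x\|$.*

*(b) If $g=g_{z+x}(s)$, then $w(s,g,x)\le\Delta(s,g)\le2\|x\|$.*

*(c) If $g$ maximizes $|\phi^T(s,\cdot)u|$, then $w(s,g,x)\le2\|x-tu\|$ for all $t\ge0$.*

*Proof.* The two maxima differ by at most $\max_a|\phi^T(s,a)x|$. This gives (a). It also gives (c), because
$$
\max_a|\phi^T(s,a)x|\le t|\phi^T(s,g)u|+\|x-tu\|\le|\phi^T(s,g)x|+2\|x-tu\|.
$$
In (b), the difference of the maxima equals $\phi^T(s,g)x-\Delta(s,g)$, so $w\le\Delta(s,g)$. Greediness of $g$ gives $\Delta(s,g)\le(\phi(s,g)-\phi(s,g_z(s)))^Tx\le2\|x\|$. ∎

**Lemma A.2.** *We have $0<\lambda\le1$. There is a function $H$ with $0\le H(s,x)\le m\|x\|^2/2$ such that, for all $s,g,x,y$,*
$$
H(s,x)-H(s,y)\le m\|x\|\,\|x-y\|,\tag{7}
$$
$$
H(s,x)+\lambda\|x\|^2\le\sum_a\pi^\epsilon_g(a)\Big[(\phi^T(s,a)x)^2+\sum_{s'}P(s'|s,a)H(s',x)\Big].\tag{8}
$$

*Proof.* Set $J_0=0$ and
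$$
J_{j+1}(s,x)=\min_g\sum_a\pi^\epsilon_g(a)\Big[(\phi^T(s,a)x)^2+\sum_{s'}P(s'|s,a)J_j(s',x)\Big].
$$
By dynamic programming, $m\lambda=\min_{s,\|x\|=1}J_m(s,x)$. By induction, $J_j(s,\cdot)$ is a minimum of finitely many forms $x^TMx$ with $0\preceq M\preceq jI$. In particular, $\lambda\le1$.

Under any choice of guides, B2 implies that each state-action pair has positive probability at one of the times $0,\dots,m-1$. By B1, $J_m(s,x)>0$ for $x\ne0$. Compactness gives $\lambda>0$.

Put $H=\frac1m\sum_{j=0}^{m-1}J_j$. Replacing the minimum in the recursion by a fixed $g$ and averaging over $j$ gives (8). If $M$ attains the minimum defining $J_j(s,y)$, then
$$
J_j(s,x)-J_j(s,y)\le x^TMx-y^TMy\le2x^TM(x-y)\le2j\|x\|\|x-y\|.
$$
Averaging gives (7). ∎

Set $h=\omega\lambda/(4m^2)$, $\mu=h\lambda/2$ and $\tilde\alpha_n=\alpha_ne^{4\alpha_n}$. Define
$$
F(s,x)=(1+\tfrac\omega2)\gamma^2v(s,x)^2+hH(s,x),\qquad U_n=e^{4\alpha_n}\big(\|x_n\|^2-\alpha_nF(s_n,x_n)\big).
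$$
From now on, $n$ is large enough that $\alpha_n\le\omega/8$. Since $0\le F(s,x)\le2\|x\|^2$,
$$
\|x_n\|^2\le U_n\le e^{4\alpha_n}\|x_n\|^2\le2\|x_n\|^2,\qquad\alpha_n\le\tilde\alpha_n\le2\alpha_n.\tag{9}
$$

**Lemma A.3 (Energy inequality).** *Let $\bar e_n^{\,2}=\mathbb E[e_n^2|\mathcal F_n]$. There are martingale differences $N_{n+1}$, with $|N_{n+1}|\le2\|x_n\|^2$, such that*
$$
U_{n+1}\le U_n+\tilde\alpha_n\Big[-\mu\|x_n\|^2-\frac\omega4\bar e_n^{\,2}+\frac2\omega w_n^2+2e_n\xi_{n+1}+4\alpha_n\xi_{n+1}^2+N_{n+1}\Big].\tag{10}
$$

*Proof.* Write $\alpha=\alpha_n$ and $y=\gamma v(s_{n+1},x_n)=e_n+D_n$. Let $W=e_n^2+hH(s_{n+1},x_n)$ and $N_{n+1}=\mathbb E[W|\mathcal F_n]-W$. Then $0\le W\le2\|x_n\|^2$, which bounds $N_{n+1}$.

Since $2e_nD_n=y^2-e_n^2-D_n^2$, the update gives
$$
\|x_{n+1}\|^2-\|x_n\|^2\le\alpha\big[y^2-e_n^2-D_n^2+2e_n\xi_{n+1}+\alpha\delta_n^2\big].\tag{11}
$$

Next, $\|x_{n+1}-x_n\|\le\alpha|\delta_n|$. Young's inequality, (7) and the bound $h^2m^2/(4\mu)\le1$ give
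$$
y^2\le(1+\tfrac\omega2)\gamma^2v(s_{n+1},x_{n+1})^2+(1+\tfrac2\omega)\alpha^2\delta_n^2,
$$
$$
hH(s_{n+1},x_n)\le hH(s_{n+1},x_{n+1})+\mu\|x_n\|^2+\alpha^2\delta_n^2 .
$$
As $(2+2/\omega)\alpha\le1$, these imply
$$
y^2-e_n^2-F(s_{n+1},x_{n+1})\le-W+\mu\|x_n\|^2+\alpha\delta_n^2.\tag{12}
$$

By the definition of the defect and the Cauchy–Schwarz inequality,
$$
|v(s_n,x_n)|\le\sum_a\pi^{\epsilon'}_{g_n}(a)|\phi^T(s_n,a)x_n|+w_n\le\sqrt\chi\,\bar e_n+w_n .
$$
Convexity of the square gives $\gamma^2v(s_n,x_n)^2\le((1-\omega)\bar e_n+w_n)^2\le(1-\omega)\bar e_n^{\,2}+w_n^2/\omega$. Using (8) and $h\le\omega/4$, we obtain
$$
F(s_n,x_n)\le\mathbb E[W|\mathcal F_n]-\frac\omega4\bar e_n^{\,2}+\frac2\omega w_n^2-2\mu\|x_n\|^2.\tag{13}
$$

Combine (11)–(13) and use $2\alpha\delta_n^2\le D_n^2+4\alpha\xi_{n+1}^2$. This proves (10) with its left side replaced by $e^{4\alpha}G$, where $G=\|x_{n+1}\|^2-\alpha F(s_{n+1},x_{n+1})$. Finally, $F(s_{n+1},x_{n+1})\le4G$, so
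$$
U_{n+1}\le e^{4\alpha_{n+1}}\big(1+4(\alpha-\alpha_{n+1})\big)G\le e^{4\alpha}G .\qquad∎
$$

We now sum (10) over blocks. Fix a large integer $K$, and put $K_0=\lfloor K/2\rfloor$, $\beta=\beta_K$ and $\rho=\rho_K$. How large $K$ must be may depend on all the data. The numbered constants $c_i,C_i$ depend only on $(\Phi,P,\gamma,\epsilon,\epsilon')$.

As $\tau_K$ is bounded and $\rho\to0$, we have $\beta\ge1/\log K$ for large $K$. Monotonicity of the stepsizes gives $\alpha_{n_{K_0}}K_0\beta\le\sum_n\alpha_n^2$. We may therefore fix $\zeta,\nu>0$ such that
$$
\alpha_{n_{K_0}}\le K^{-2\zeta-2\nu}\quad\text{for large }K.\tag{14}
$$
The choice $\zeta=1/4$, $\nu=1/8$ always works. For $K_0\le k\le K$, we then have $\rho\le\rho_k\le2\rho$, and the sums over block $k$ satisfy
$$
\beta\le\sum\alpha_n\le3\beta,\qquad\sum\alpha_n^2\le K^{-2\zeta-2\nu}.\tag{15}
$$
Define $\eta_K=\eta+K^{-\zeta}$, the floor $U_*=2(32\eta_K/\mu)^2$, and
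$$
b=\sqrt{\mu\omega/8},\qquad\mathcal B=\bigcup_{(s,a):\,\Delta(s,a)>0}\Big[\frac{\Delta(s,a)^2}{16},\ \frac{8\Delta(s,a)^2}{b^2}\Big].
$$

**Lemma A.4 (One block).** *Let $K$ be large and $K_0\le k\le K$. Write $x=x_{n_k}$, $X=\|x\|+\eta_K$, $U=U_{n_k}$ and $U'=U_{n_{k+1}}$. For $n_k\le n\le n_{k+1}$, we always have*
$$
1+\|x_n\|\le2(1+\|x\|)\le2K^\zeta X,\qquad U'\le24K^{2\zeta}\max(U,U_*).\tag{16}
$$
*There is an event $E_k$, with $\mathbb P(E_k^c|\mathcal F_{n_k})\le e^{-K^\nu}$, on which the following hold with $C_1=300/\omega$ and $c_1=\mu/32$.*

*(a) $\|x_n\|\le2X$ for $n_k\le n\le n_{k+1}$, and $U'\le(1+C_1\beta)\max(U,U_*)$.*

*(b) Suppose $U>U_*$. Then $U'\le(1-c_1\beta)U$ if either the block is greedy and $U\notin\mathcal B$, or it is a probe and $\|u_k-x/\|x\|\|\le b/8$.*

*Proof.* By (6), $1+\|x_{n+1}\|\le(1+(2+\sigma)\alpha_n)(1+\|x_n\|)$. Since $\beta\to0$, this gives the first part of (16). The second follows from (9) and $X^2\le3\max(U,U_*)$.

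Consider the martingales
$$
M_n=\sum_{j=n_k}^{n-1}\alpha_j(\xi_{j+1}-\bar\xi_j)\phi(s_j,a_j),
$$
$$
M_n'=\sum_{j=n_k}^{n-1}\tilde\alpha_j\big[N_{j+1}+2e_j(\xi_{j+1}-\bar\xi_j)\big]\mathbf 1\{\|x_j\|\le2X\}.
$$
By (6) and (16), their increments are bounded by $4\sigma\alpha_jK^\zeta X$ and $48\sigma\alpha_jK^\zeta X^2$, respectively. Let $E_k$ be the event that $\|M_n\|\le\beta X$ and $|M_n'|\le\beta^2X^2$ for all $n_k\le n\le n_{k+1}$. Apply the Azuma–Hoeffding inequality to each coordinate and use (15). For some $c'=c'(\sigma,d)>0$ and large $K$,
$$
\mathbb P(E_k^c|\mathcal F_{n_k})\le2(d+1)\exp(-c'\beta^4K^{2\nu})\le e^{-K^\nu}.
$$

Work on $E_k$, and let $Y=\max_{n_k\le n\le n_{k+1}}\|x_n-x\|$. Since $\delta_n=D_n+\bar\xi_n+(\xi_{n+1}-\bar\xi_n)$, (6) gives $Y\le3\beta(2\|x\|+2Y+2\eta)+\beta X$. Hence $Y\le14\beta X$ and $\|x_n\|\le2X$. In particular, all the indicators in $M'$ equal one.

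Also, $\sum4\tilde\alpha_n\alpha_n\xi_{n+1}^2\le32\sigma^2K^{-2\nu}X^2\le\beta^2X^2$. Summing (10) therefore yields
$$
U'-U\le\sum_{n=n_k}^{n_{k+1}-1}\tilde\alpha_n\Big[-\mu\|x_n\|^2+4\eta\|x_n\|+\frac2\omega w_n^2\Big]+2\beta^2X^2.\tag{17}
$$
By Lemma A.1(a), each bracket is at most $16X^2/\omega$. Since $\sum\tilde\alpha_n\le6\beta$, part (a) follows.

Now let $U>U_*$. Then $\|x\|>32\eta_K/\mu$. For large $K$, this gives
$$
X\le2\|x\|,\qquad Y\le b\|x\|/8,\qquad\|x\|/2\le\|x_n\|\le2\|x\|,\qquad4\eta\le\mu\|x_n\|/4.
$$
We claim that $w_n\le b\|x_n\|$ throughout the block, in both cases of (b).

In the greedy case, $U\notin\mathcal B$ and (9) imply that each positive gap $\Delta$ satisfies either $\Delta>4\|x\|\ge2\|x_n\|$ or $\Delta<b\|x\|/2\le b\|x_n\|$. By Lemma A.1(b), the gap of $g_n$ cannot be of the first kind, and it bounds $w_n$.

In the probe case, Lemma A.1(c) with $t=\|x\|$ gives $w_n\le2(Y+b\|x\|/8)\le b\|x_n\|$.

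Each bracket in (17) is thus at most $-\mu\|x_n\|^2/2\le-\mu\|x\|^2/8$. For large $K$,
$$
U'-U\le-\mu\beta\|x\|^2/8+8\beta^2\|x\|^2\le-\mu\beta U/32.\qquad∎
$$

The next lemma quantifies the cost of crossing a set on which there is no contraction in mean.

**Lemma A.5 (Crossing bad scales).** *Let $(Z_k)_{K_0\le k\le K}$ be nonnegative, integrable and adapted to $(\mathcal G_k)$. Let $B\subset(0,\infty)$ be a union of at most $J$ intervals of the form $[l,\Lambda l]$, where $\Lambda\ge1$. Let $z_0>0$, $L\ge1$, $q>0$ and $0<\vartheta\le\frac12$. Suppose that, for $K_0\le k<K$,*

*(i) $\mathbb E[Z_{k+1}|\mathcal G_k]\le L\max(Z_k,z_0)$;*

*(ii) $\mathbb E[Z_{k+1}|\mathcal G_k]\le Z_k/2$ when $Z_k>z_0$ and $Z_k\notin B$;*

*(iii) $\mathbb P(Z_{k+1}\le\vartheta^2Z_k|\mathcal G_k)\ge q$ when $Z_k>z_0$.*

*If $M>0$ satisfies $q\vartheta^{1-M}\ge4L$, and $\Gamma\ge(\Lambda/\vartheta^2)^{JM}$, then*
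$$
\mathbb E[Z_K|\mathcal G_{K_0}]\le\Gamma e^{-(K-K_0)/(2\Gamma)}Z_{K_0}+2L\Gamma^2z_0 .
$$

*Proof.* Enlarge each interval to $[\vartheta^2l,\Lambda l]$, and call the union $B'$. Put
$$
\psi(t)=\exp\Big(-M\int_0^t\mathbf 1_{B'}(u)\frac{du}u\Big),\qquad\Psi(t)=\int_0^t\psi(u)\,du .
$$
Then $\psi$ is nonincreasing with values in $[1/\Gamma,1]$. So $\Psi$ is concave and $t/\Gamma\le\Psi(t)\le t$. Write $Z=Z_k$ and $Z'=Z_{k+1}$. We claim that
$$
\mathbb E[\Psi(Z')-\Psi(Z)|\mathcal G_k]\le-Z\psi(Z)/2\quad\text{when }Z>z_0.
$$
For $Z\notin B$, this follows from concavity and (ii).

For $Z\in B$, we have $[\vartheta^2Z,Z]\subset B'$, so $\psi\ge\vartheta^{-M}\psi(Z)$ on $[\vartheta^2Z,\vartheta Z]$. On the event in (iii),
$$
\Psi(Z)-\Psi(Z')\ge(\vartheta-\vartheta^2)\vartheta^{-M}Z\psi(Z)\ge(2L/q)Z\psi(Z).
$$
Off that event, concavity gives $\Psi(Z')-\Psi(Z)\le\psi(Z)Z'$. By (i) and (iii), the expected change is at most $(L-2L)Z\psi(Z)$. This proves the claim.

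When $Z\le z_0$, (i) gives $\mathbb E[\Psi(Z')|\mathcal G_k]\le Lz_0$. Since $Z\psi(Z)\ge\Psi(Z)/\Gamma$, in every case
$$
\mathbb E[\Psi(Z')|\mathcal G_k]\le\big(1-\tfrac1{2\Gamma}\big)\Psi(Z)+Lz_0 .
$$
Iterate, and use $Z_K\le\Gamma\Psi(Z_K)$. ∎

**Proof of Theorem 2.1 and Remark 2.5.**

*Step 1: a crude bound.* Apply Lemma A.4 with $k=K$. If $U>U_*$ and $U$ exceeds every point of $\mathcal B$, then, for large $K$,
$$
\mathbb E[U'|\mathcal G_K]\le\big(1-(1-\rho)c_1\beta+\rho C_1\beta+24K^{2\zeta}e^{-K^\nu}\big)U\le U .
$$
Otherwise $U$, and hence $\mathbb E[U'|\mathcal G_K]$, is bounded by a constant independent of $K$. It follows that
$$
\mathbb EU_{n_K}=O(K).\tag{18}
$$

*Step 2: high moments.* Set
$$
c_2=\frac{c_1}{2C_1},\qquad M=1+\frac4{c_2},\qquad C_2=|\mathcal S||\mathcal A|M\Big(1+\log\frac{128}{b^2}\Big),\qquad\tau_0=\frac{C_1}{C_2}.
$$
From the last condition in B5, we use only that $\tau_K\le\tau_0$ for large $K$. Let
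$$
p=\frac{\log(1/\rho)}{2C_1\beta}=\frac{\tau_K\log K}{2C_1},\qquad\Gamma=e^{C_2p}.
$$
Then $p\to\infty$, $p\le\log K$ and $\Gamma\le\sqrt K$.

We apply Lemma A.5 to $Z_k=U_{n_k}^p$, with $z_0=U_*^p$ and $B=\{t^p:t\in\mathcal B\}$. Thus $J=|\mathcal S||\mathcal A|$ and $\Lambda=(128/b^2)^p$. Note that
$$
(1+C_1\beta)^p\le\rho^{-1/2},\qquad(1-c_1\beta)^p\le\rho^{c_2},\qquad(24K^{2\zeta})^pe^{-K^\nu}\to0 .
$$
Lemma A.4 now gives (i) with $L=2\rho^{-1/2}$. In the situation of (ii), a probe has probability at most $2\rho$, so
$$
\mathbb E[Z_{k+1}|\mathcal G_k]\le(\rho^{c_2}+2\rho^{1/2}+o(1))Z_k\le Z_k/2 .
$$
Let $c_3>0$ be the probability that a uniform unit vector lies within $b/8$ of a given unit vector. By Lemma A.4(b), (iii) holds with $\vartheta=\rho^{c_2/2}$ and $q=c_3\rho/2$.

For large $K$, we have $\vartheta\le\frac12$ and $q\vartheta^{1-M}=c_3/(2\rho)\ge4L$. Also $\vartheta^{-2}=e^{c_1\beta p}\le e^p$, so our $\Gamma$ is admissible. Take $p$-th roots in Lemma A.5, noting that $\Gamma^{1/p}=e^{C_2}$ and $(2L)^{1/p}\to1$. For large $K$,
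$$
\mathbb E[U_{n_K}^p|\mathcal G_{K_0}]^{1/p}\le e^{-K^{1/3}}U_{n_{K_0}}+C_3\eta_K^2,\qquad C_3=4e^{2C_2}(32/\mu)^2.\tag{19}
$$

*Step 3: part (a).* By (18), (19) and Jensen's inequality, $\limsup_K\mathbb EU_{n_K}\le C_3\eta^2$. For $n$ in block $K$, Lemma A.4 gives
$$
\mathbb E\|x_n\|^2\le4(1+K^{2\zeta}e^{-K^\nu})\,\mathbb EX^2\le10(\mathbb EU_{n_K}+\eta_K^2).
$$
Hence $\limsup_n\mathbb E\|x_n\|^2\le10(C_3+1)\eta^2$.

By (18), the event $U_{n_{K_0}}>K^3$ has probability $O(K^{-2})$. Off it, the right side of (19) is at most $2C_3\eta_K^2$. Put $C_4=2(\sqrt{2C_3}+1)$. Markov's inequality and Lemma A.4(a) give, uniformly in $t\ge1$,
$$
\mathbb P\Big(\max_{n\in\text{block }K}\|x_n\|>C_4\sqrt t\,\eta_K\Big)\le t^{-p}+O(K^{-2}).\tag{20}
$$
Take $t=2$ and recall that $\|\Phi\theta_n-Q_*\|_\infty\le\|x_n\|+\eta$. Both statements of (a) follow with $C=1+2C_4$.

*Step 4: almost sure statements.* Let $\eta=0$, and take $t=K^{2\zeta'}$ with $0<\zeta'<\zeta$. Since $p\to\infty$, the right side of (20) is summable. By the Borel–Cantelli lemma, almost surely
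$$
\max_{n\in\text{block }K}\|x_n\|=O(K^{\zeta'-\zeta}).
$$
This proves convergence.

Suppose further that $\alpha_n=\alpha_0(n+1)^{-\kappa}$. Since $\sum_{n<n_K}\alpha_n=K^{1+o(1)}$, we have $n_K=K^{1/(1-\kappa)+o(1)}$. So (14) holds, with a suitable $\nu$, for every $\zeta<\kappa/(2(1-\kappa))$. Letting $\zeta$ approach this value and $\zeta'$ approach zero gives the rate in (b).

Finally, let $\eta$ be arbitrary and suppose $\tau_K\to\tau\in(0,\tau_0)$. With $t=e^{8C_1/\tau}$, we have $t^{-p}\le K^{-2}$ for large $K$. Then (20) and the Borel–Cantelli lemma prove Remark 2.5, with $C_\tau=1+C_4e^{4C_1/\tau}$. ∎

**Proof of Corollary 2.2.** The case $\eta=0$ is immediate from Theorem 2.1, so let $\eta>0$. Let $A_n$ be the event that $\|\Phi\theta_n-Q_*\|_\infty\le C\eta$ and time $n$ is not in a probe. Then $\mathbb P(A_n)\to1$.

On $A_n$, every greedy action maximizes $Q_*$, because $2C\eta<\Delta_*$. This proves the first claim. It also shows that $w_n\le\Delta(s_n,g_n)\le2\eta$ on $A_n$.

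For $n$ in block $K$, (16) gives $w_n^2\le8(1+U_{n_K})$. Since $p\ge2$ for large $K$, the conditional Cauchy–Schwarz inequality and (19) give
$$
\mathbb E[U_{n_K}\mathbf 1_{A_n^c}]\le e^{-K^{1/3}}\mathbb EU_{n_{K_0}}+C_3\eta_K^2\,\mathbb P(A_n^c)^{1/2}\to0 .
$$
Hence $\limsup_n\mathbb Ew_n^2\le4\eta^2$.

Now take expectations in (10). We have $2e_n\bar\xi_n\le\frac\omega4e_n^2+16\eta^2/\omega$, and $\tilde\alpha_n\|x_n\|^2\ge\alpha_nU_n$ by (9). Also, $\mathbb E\xi_{n+1}^2$ is bounded, by (6) and Theorem 2.1(a). Therefore
$$
\mathbb EU_{n+1}\le(1-\mu\alpha_n)\mathbb EU_n+\alpha_n\big(24\eta^2/\omega+o(1)\big).
$$
As $\sum_n\alpha_n=\infty$,
$$
\limsup_n\mathbb E\|x_n\|^2\le\frac{24\eta^2}{\omega\mu}=192\Big(\frac{m\eta}{\omega\lambda}\Big)^2 .
$$
The second claim follows because $\sqrt{192}+1<15$ and $m/(\omega\lambda)\ge1$. ∎

## B Details of the MDP used in Section 3.2

**Proof of Theorem 2.3.** Use the states and features of Section 3.2. They satisfy B1. We write $\theta(j)$ for the $j$-th coordinate of $\theta$.

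*The neglected action.* Let $\theta^\circ$ be the continuity point, and let $j^\circ$ maximize $\theta^\circ(j)$. Some $i\ne j^\circ$ satisfies $\mathbb E\,\pi_0(i|\mathsf h,\theta^\circ)\le1/(d-1)$. For $\ell>0$, put
$$
O=\{\theta:\|\theta-\theta^\circ\|_\infty\le4\ell\},\qquad p_k=\sup_{\theta\in O}\pi_k(i|\mathsf h,\theta).
$$
By dominated convergence, we can fix $\ell$ so that
$$
\mathbb Ep_k\le\frac2{d-1}\le\frac{c^2}8 .\tag{21}
$$

*The MDP.* Use the cycle of Section 3.2 for this $i$. It satisfies B2. Set
$$
D=\|\theta^\circ\|_\infty+4\ell,\qquad R=\max(1,8D/c^2),\qquad\theta_*=\theta^\circ+R\,\mathbf e_i .
$$
With $V_\theta$ as in Appendix A, define $r(s,a,s')=\phi^T(s,a)\theta_*-\gamma V_{\theta_*}(s')$. Then $Q_*=\Phi\theta_*$, and $i$ is the unique optimal action at the hub. Since $V_{\theta_*}(\mathsf h)\ge(1-\epsilon')R-D$, the reward $r_i$ for leaving $\mathsf s_i$ satisfies $r_i\le-cR+2D$.

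Put $t_n=\theta_n(i)-\theta^\circ(i)$. The initial parameter may be any point with $t_0<-4\ell$ and $|\theta_0(j)-\theta^\circ(j)|<\ell$ for all $j\ne i$. Take $b_0$ small enough that (5) implies $\alpha_0\le\min(1,\ell/(2R))$.

For $j\ne i$, each update of coordinate $j$ replaces it by a convex combination of itself and $\theta^\circ(j)$. So these coordinates stay within $\ell$ of $\theta^\circ(j)$. It suffices to show that, with probability at least $1-q$, $t_n<-2\ell$ for all $n$. In that case $\theta_n(i)<\theta_n(j^\circ)$ and $\theta_*(i)-\theta_n(i)\ge1$ for all $n$.

*One-step bounds.* Only two kinds of step change $t_n$. Playing $i$ at the hub adds $\alpha_n(R-t_n)$. Leaving $\mathsf s_i$ adds
$$
\alpha_nc\big(r_i+\gamma\theta_n(a_n')-c\,\theta_n(i)\big).
$$
When $\theta_n\in O$, these increments are at most $2R\alpha_n$ and $-c^2R\alpha_n/2$, respectively.

When $t_n\le-4\ell$, bound $\theta_n(a_n')$ by $D$. The resulting upper bounds on $t_{n+1}$ are nondecreasing in $t_n$. Evaluating them at $t_n=-4\ell$ gives $t_{n+1}\le-3\ell$.

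Consequently, if $t_n$ ever reaches $-2\ell$, there is a time interval $I$ throughout which $\theta_n\in O$ and over which the increments sum to at least $\ell$.

*Excluding such an interval.* Generate the hub actions from independent uniform variables $\upsilon_n$, so that $a_n=i$ exactly when $\upsilon_n\le\pi_k(i|\mathsf h,\theta_n)$, for $n$ in block $k$. Let $Y_n=\mathbf 1\{\upsilon_n\le p_k\}$.

Every hub visit in $I$, except possibly one at its start, directly follows a visit to $\mathsf s_i$ in $I$ whose stepsize is at least as large. The total increment over $I$ is therefore at most
$$
R\alpha_0+R\sum_{n\in I:\,s_n=\mathsf h}\alpha_n(2Y_n-c^2/2).\tag{22}
$$

The hub times are deterministic. Let $T_k$ and $S_k$ be the sums of $\alpha_n$ and $\alpha_n(2Y_n-c^2/2)$, respectively, over the hub times of block $k$. The $S_k$ are independent and $|S_k|\le2T_k$. By (21), $\mathbb ES_k\le-c^2T_k/4$. Hoeffding's lemma gives
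$$
\mathbb Ee^{yS_l}\le\exp(-yc^2T_l/4+2y^2T_l^2)\le1\qquad\text{if }y\ge0\text{ and }yT_l\le c^2/8 .
$$
By (5), the choice $y=c^2\log(k+2)/(8b_0)$ works for all $l\ge k$. The maximal inequality for nonnegative supermartingales yields
$$
\mathbb P\Big(\exists\,l\ge k:\ S_k+\dots+S_l\ge\frac\ell{2R}\Big)\le(k+2)^{-\ell c^2/(16Rb_0)} .
$$
For small $b_0$, these probabilities sum over $k\ge0$ to less than $q$.

Outside these events, the complete blocks in $I$ contribute less than $\ell/2$ to (22). The term $R\alpha_0$ and the at most two partial blocks contribute at most $5Rb_0/\log2$, which is below $\ell/2$ for small $b_0$. So no such interval exists. ∎
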